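\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\eps}{\epsilon}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\I}{\mathcal I}
\newcommand{\tv}{d_{\rm TV}}
\newcommand{\G}{\widehat G}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\RP}{\mathrm{RP}}
\renewcommand{\phi}{\varphi}

\title{Reconstructing Ising Models of Degree Three\\ from Samples is NP-Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Efficient algorithms for learning general Markov random fields of bounded degree rely on non-degeneracy conditions. Statistically these are not needed to learn the distribution: $O(n\log n)$ samples suffice on $n$ nodes. We show that they are needed computationally, already for fully observed Ising models of maximum degree three. Unless $\NP=\RP$, no polynomial time algorithm given samples from such a model can find a graph with $n^{2-\delta}$ edges that carries a good approximation to it. Nor can it find a good approximating Ising model when it is told the graph. For pairwise models with four states, recovering the generating graph is NP-hard even when polynomially many samples identify it.

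Under the Decision Linear assumption from cryptography, the form of the output is irrelevant: no polynomial time algorithm can produce any energy function whose distribution is within total variation distance $0.99$ of the truth. All of these results hold as soon as the interaction strength $\beta$ is $\omega(\log n)$, which is sharp. More generally, polynomial time algorithms need $e^{\Omega(\beta)}$ samples, matching the known upper bounds up to the constant in the exponent.
\end{abstract}

\section{Introduction}

We study the computational cost of recovering a sparse Markov random field from independent samples. Bresler, Mossel and Sly \cite{BMS} showed that for every fixed maximum degree the generating graph can be found in polynomial time, under non-degeneracy conditions on the local probabilities. They motivate these conditions by the need for the graph to be unique. They reconcile their algorithm with the NP-hardness of fitting a graph to data \cite{Chickering} by noting that their data come from a model.

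This raises the question of whether those two properties are enough. If the data come from a model of bounded degree, and the samples determine the answer, can the answer be found efficiently? We show that it cannot.

\subsection{Our Results}

We consider Ising models on $n$ nodes with maximum degree three, whose couplings and external fields are at most $\beta$ in absolute value. Every node is observed, without noise. From $O(n\log n)$ samples one can find, in exponential time, a model of degree three that is close to the truth in total variation (Proposition~\ref{p:upper}). The algorithm of Klivans and Meka \cite{KM} takes time polynomial in $n$ and $e^\beta$, so it is polynomial when $\beta=O(\log n)$. We prove that the problem is intractable whenever $\beta/\log n\to\infty$.

In Theorem~\ref{t:graph} we show that it is NP-hard to find any graph with at most $n^{2-\delta}$ edges on which the distribution approximately factorizes, even if potentials on cliques of any fixed size are allowed. The generating graph has at most $3n/2$ edges. In Theorem~\ref{t:exact} we show that uniqueness does not help. For pairwise models with four states, it is NP-hard to recover the generating graph even when every nearby pairwise model must use all of its edges.

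In Section~\ref{s:known} the graph is given to the algorithm. By Theorem~\ref{t:proper} it is still NP-hard to output an Ising model, on any graph, that is close to the truth. This holds when only one bit of the parameters is unknown. Theorem~\ref{t:energy} removes the restriction on the output, under the Decision Linear assumption. No polynomial time algorithm can output a circuit $\mathcal E$ such that the distribution proportional to $e^{-\mathcal E}$ is within distance $0.99$ of the truth. This covers fields of higher order, neural energy models and autoregressive models. The algorithm is never asked to compute a normalizing constant or to generate samples.

In all four theorems the conclusion is that a polynomial time algorithm needs more than $e^{\beta/16}$ samples, for any $\beta\ge 32\log n$. So the exponential dependence on $\beta$ in the known algorithms cannot be avoided even for tasks whose statistical cost does not depend on $\beta$.

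The proofs rest on the fact that a fully observed model with strong interactions can behave as if it had hidden nodes. We encode a circuit in the model and split each wire into random shares, so that no potential of bounded order can read it. A solution of an NP-hard problem then corresponds to a set of configurations that never appears in the samples. Any model that fits the samples gives this set a large mass, unless it contains interactions that reveal the solution. For Theorem~\ref{t:energy} we instead hide the number of ground states, and let an unknown external field cancel it.

\subsection{Related Work}

Bresler \cite{Bresler} learned Ising models of bounded degree in nearly quadratic time. His result was improved and extended in \cite{VMLC,KM,HKM}. The cost of these algorithms is at least exponential in $\beta$. The guarantees of Abbeel, Koller and Ng \cite{AKN} for learning the distribution likewise depend on the smallest conditional probability. Santhanam and Wainwright \cite{SW} showed that exponentially many samples can be necessary to recover the graph. Their bound comes from different graphs with almost the same distribution, so it says nothing about learning the distribution, or about graphs that the samples do identify. Indeed Devroye, Mehrabian and Reddad \cite{DMR} proved that the sample complexity of learning an Ising model in total variation is polynomial for arbitrary interactions. Their estimator is not efficient.

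The table compares earlier hardness results with ours. The first four lines ask whether all nodes are observed, whether the data come from a model in the class, whether the algorithm sees the samples themselves, and whether the task is to learn. The last asks whether the lower bound is superpolynomial at fixed degree.

\medskip
\begin{center}
\begin{tabular}{|l|c|c|c|c|c|c|}\hline
 & \cite{Chickering} & \cite{BMV} & \cite{BGS,Montanari} & \cite{KM} & \cite{BBCSV} & {\bf Here}\\ \hline\hline
Fully observed & $\surd$ & X & $\surd$ & $\surd$ & $\surd$ & $\surd$\\ \hline
Data from the model & X & $\surd$ & $\surd$ & $\surd$ & $\surd$ & $\surd$\\ \hline
Samples available & $\surd$ & $\surd$ & X & $\surd$ & $\surd$ & $\surd$\\ \hline
Learning task & $\surd$ & X & $\surd$ & $\surd$ & X & $\surd$\\ \hline
Hard at fixed degree & $\surd$ & $\surd$ & $\surd$ & X & $\surd$ & $\surd$\\ \hline
\end{tabular}
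\end{center}
\medskip

Chickering \cite{Chickering} treats the fitting of Bayesian networks of bounded in-degree to arbitrary data. Bogdanov, Mossel and Vadhan \cite{BMV} encode circuits in fields with hidden nodes to show that such fields are hard to distinguish. Bresler, Gamarnik and Shah \cite{BGS} and Montanari \cite{Montanari} show that parameters are hard to compute from the sufficient statistics alone. The reduction from sparse noisy parity in \cite{KM} needs interactions of growing order. Risteski and Vuong \cite{RV} prove hardness for the different task of learning to generate samples. Cryptographic hardness for learning other classes of distributions goes back to Kearns et al.\ \cite{Kearns}.

The closest work is that of Bez\'akov\'a, Blanca, Chen, \v Stefankovi\v c and Vigoda \cite{BBCSV}. They show that it is NP-hard to test whether samples come from a given Ising model, once the strength times the degree is $\omega(\log n)$. Like them, we use a heavy set of configurations whose existence is hard to decide. Hardness of testing does not give hardness of learning, because a learner may ignore the given model and output any other one that fits. Our main task is to rule out all of these alternatives.

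Two of our tools come from cryptography. The masking in Section~\ref{s:mask} is a variant of the private circuits of Ishai, Sahai and Wagner \cite{ISW}. Equation \eqref{e:gos} is the proof of Groth, Ostrovsky and Sahai \cite{GOS} that a commitment contains $0$ or $1$, written in matrix form. We prove the properties that we need from both.

\section{Preliminaries}

\begin{definition}
A \emph{Gibbs distribution of order $r$} on a graph $G=(V,E)$ with finite alphabet $\mathcal A$ is a distribution
\[
P(x)\propto\exp\Big(\sum_W\Psi_W(x_W)\Big),\qquad x\in\mathcal A^V,
\]
where $W$ ranges over the cliques of $G$ with at most $r$ vertices and the potentials $\Psi_W$ are real. It is \emph{pairwise} if $r=2$. Its \emph{strength} is $\max_W\|\Psi_W\|_\infty$. An \emph{Ising model} is a pairwise model with $\mathcal A=\{0,1\}$, written as
\[
P(x)\propto e^{-H(x)},\qquad H(x)=\sum_{uv\in E}J_{uv}x_ux_v+\sum_{v\in V}h_vx_v .
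\]
\end{definition}

Let $\I(n,\beta)$ be the set of Ising models on $n$ vertices with maximum degree at most three and all $|J_{uv}|,|h_v|\le\beta$. Passing to spins $\pm1$ changes $\beta$ by at most a constant factor.

\begin{definition}
A graph is \emph{$(r,\eps)$-valid} for $P$ if it carries a Gibbs distribution $Q$ of order $r$ with $\tv(P,Q)<\eps$.
\end{definition}

There is no bound on the strength of $Q$. Allowing the value $-\infty$ in its potentials would give the same notion, by approximation. On a graph of maximum degree $d$, order $d+1$ allows potentials on all cliques.

Throughout, $\beta=\beta(n)$ is an integer, computable in time polynomial in $n$, with
\[
32\log n\le\beta\le n,\qquad\text{and we put}\qquad\lambda=\beta/8 .
\]
Logarithms are natural and $n$ is large. We call a randomized algorithm \emph{efficient} if it runs in time polynomial in $n$ and uses at most $e^{\beta/16}$ samples. If $\beta/\log n\to\infty$, then every polynomial time algorithm is efficient, and hardness passes to all larger $\beta$ since the class only grows. An algorithm performs a task on a class of models if it succeeds with probability at least $2/3$ on every model in the class.

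Each of our hard models $P$ will come with a distribution $P_0$ that is easy to sample and satisfies
\begin{equation}\label{e:close}
\tv(P,P_0)=O(ne^{-\lambda})=O(n^{-3}).
\end{equation}
Since $e^{\beta/16}ne^{-\lambda}\le1/n$, giving an efficient algorithm samples from $P_0$ instead of $P$ changes the law of its output by $o(1)$. We ignore the exponentially small errors that come from sampling with fair bits.

We use three known results.
\begin{itemize}
\item[(F1)] \cite{VV} If a randomized polynomial time algorithm finds, with probability at least $1/2$, the satisfying assignment of every Boolean formula that has exactly one, then $\NP=\RP$.
\item[(F2)] \cite{GS} Given a set of $N$ points in $\F_q^2$, all polynomials of degree at most $\Delta$ whose graph contains more than $\sqrt{\Delta N}$ of the points can be listed in time polynomial in $N$ and $q$. The points need not have distinct first coordinates.
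\item[(F3)] If $f$ is a real polynomial of degree at most $\Delta$ in independent fair bits, then $\E f^4\le9^\Delta(\E f^2)^2$ (Bonami's lemma, see \cite[Chapter 9]{OD}). By the Paley--Zygmund inequality applied to $f^2$, it follows that if $|\E f|>2$ then $\Pr(|f|>1)\ge\frac12 9^{-\Delta}$.
\end{itemize}

\section{Upper Bound on Sample Complexity}

We first record that samples are not the obstacle. The sample bound below is known for Ising models, even without a bound on the strength \cite{DMR}. We include a short proof, which also shows that the assumption $\NP\neq\RP$ in Theorems~\ref{t:graph} and~\ref{t:proper} is necessary.

\begin{proposition}\label{p:upper}
Let $\eps\ge n^{-4}$. From $k=O(\eps^{-2}n\log n)$ samples of $P\in\I(n,\beta)$ one can find, with probability $1-o(1)$, a model $Q\in\I(n,\beta)$ with $\tv(P,Q)<\eps$. If $\NP=\RP$, this can be done in polynomial time. The same holds for pairwise models of degree at most three and strength at most $\beta$ over any fixed alphabet.
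\end{proposition}

\begin{proof}
Let $\mathcal N$ be the set of models in the class whose parameters are multiples of $n^{-12}$. Then $\log|\mathcal N|=O(n\log n)$. Rounding $P$ changes each log-probability by $O(n^{-11})=o(1/k)$, so some member of $\mathcal N$ has at least half the likelihood of $P$. If $\tv(P,Q)\ge\eps$, then $\sum_x\sqrt{P(x)Q(x)}\le e^{-\eps^2/2}$. By Markov's inequality for the square root of the likelihood ratio, such a $Q$ has at least a quarter of the likelihood of $P$ with probability at most $2e^{-k\eps^2/2}$. By a union bound we may output any member of $\mathcal N$ whose likelihood is within a factor $2$ of the maximum.

Partition functions can be approximated to relative error $1/(10k)$ in polynomial time with an oracle in the polynomial hierarchy \cite{Stockmeyer}. So such a member can be found with an oracle in the hierarchy. If $\NP=\RP$, the hierarchy is contained in BPP \cite{Zachos}.
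\end{proof}

\section{Hiding a Circuit in a Fully Observed Model}

\subsection{Circuits as Ising Models}

All circuits consist of NAND gates with two inputs. A \emph{wire} is an input of the circuit or the output of a gate, and $|\Gamma|$ is the number of wires of $\Gamma$. One wire says whether the input is \emph{accepted}. We use the standard penalty \cite{Rosenberg}
\[
\pi(a,b,s)=ab-2(a+b)s+3s ,
\]
which on $\{0,1\}^3$ is zero if $s=ab$ and at least one otherwise.

Penalties of size $\lambda$ do not by themselves enforce acceptance, since rejected inputs may be exponentially more numerous than accepted ones. We therefore repeat the circuit.

Suppose that $\Gamma$ accepts at least a fraction $2^{-m}$ of its inputs, where $m\ge1$. We build a graph with $m$ layers. In each layer, every gate has its own triangle of vertices $a,b,y$, two for its inputs and one for its output, with penalty $\pi(x_a,x_b,1-x_y)$. In each layer, every wire has a tree of maximum degree three and of size linear in its number of leaves. The leaves are the triangle vertices at which the wire occurs and two more vertices, its \emph{entry} and its \emph{exit}. The exit is joined to the entry of the same wire in the next layer. These joining edges and all tree edges $uv$ have penalty $(x_u-x_v)^2$. In each layer the exit $v$ of the accepting wire has penalty $1-x_v$. The entry of a wire in the first layer is called its \emph{port}.

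Let $H_0$ be the sum of the penalties. Up to an additive constant it is an Ising Hamiltonian with coefficients at most $4$ in absolute value. Its graph has $n=O(m|\Gamma|)$ vertices and maximum degree three, and the ports have degree one. For an accepted input $y$, let $\iota(y)$ be the configuration that gives every vertex the value of its wire. Then $\iota$ is a bijection from the accepted inputs onto the zeros of $H_0$.

\begin{lemma}\label{l:compile}
Let $T(x)$ be the sum of the values of at most $m$ ports, possibly none. If $24ne^{-\lambda}\le1$, then
\[
\sum_{x:\,H_0(x)>0}e^{-\lambda H_0(x)}2^{-T(x)}\le24ne^{-\lambda}Z_0,\qquad\text{where } Z_0=\sum_{x:\,H_0(x)=0}2^{-T(x)} .
\]
\end{lemma}

\begin{proof}
Fix the set $B$ of nonzero penalties and let $j=|B|\ge1$, so that $H_0\ge j$. A violated equality between two bits says that they differ, and a violated gate says that its output is negated. Hence, given $B$, the configuration $x$ is determined by its values at the entries of the input wires in any one layer.

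If $j<m$, choose a layer that contains no member of $B$. The input $y$ read in that layer is accepted. The configurations $x$ and $\iota(y)$ agree on every wire that has no violated equality, so $T(x)\ge T(\iota(y))-j$. The sum of $2^{-T(x)}$ over the configurations with this $B$ is therefore at most $2^jZ_0$.

If $j\ge m$, the same sum is at most the number of inputs of $\Gamma$. This is at most $2^m$ times the number of accepted inputs, and so at most $4^mZ_0\le4^jZ_0$.

There are at most $3n$ penalties, so the total is at most $Z_0\sum_{j\ge1}(12ne^{-\lambda})^j\le24ne^{-\lambda}Z_0$.
\end{proof}

\subsection{Masking the Wires}\label{s:mask}

Let $\Phi$ be a circuit with $m$ inputs, an accepting gate, and some other gates whose values we call the \emph{visible bits}. We call the accepted inputs of $\Phi$ \emph{states}.

\begin{lemma}\label{l:mask}
For every $r$ there is a constant $D=D(r)$ with the following property. From $\Phi$ one can construct in polynomial time a circuit $\Gamma$ of size $O_r(|\Phi|)$ whose inputs are in bijection with pairs $(\xi,z)$, where $\xi\in\{0,1\}^m$ and $z$ is a bit string of fixed length, such that:
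\begin{itemize}
\item[(i)] $\Gamma$ accepts $(\xi,z)$ if and only if $\xi$ is a state, and each visible bit of $\Phi(\xi)$ is a wire of $\Gamma$.
\item[(ii)] For fixed $\xi$, each wire of $\Gamma$ depends on a known set of at most $D$ coordinates of $z$.
\item[(iii)] Each wire has a \emph{label}, consisting of at most one visible bit. For a state $\xi$ and uniform $z$, the joint law of any $r$ wires depends on $\xi$ only through the values of the bits in their labels.
\end{itemize}
\end{lemma}

\begin{proof}
Put $K=2r+1$. Each wire of $\Phi$ is represented by $K$ \emph{shares}, whose parity is its value. The shares of the inputs of $\Phi$ are inputs of $\Gamma$.

Consider a gate whose two inputs have shares $(x_a)$ and $(y_b)$. We form an array with $K$ columns and with one row for each pair $(a,b)$. The first $K-1$ entries of each row are fresh inputs of $\Gamma$. The last is computed so that the row has parity $x_ay_b$, except that row $(1,1)$ has parity $1\oplus x_1y_1$. The output shares are the parities of the $K$ columns. Their parity is the NAND of the two inputs. For the accepting gate and for each visible bit, a \emph{decoder} computes the parity of the $K$ shares. Each row, column and decoder is computed by its own circuit of bounded size. The gates in the decoder of a visible bit are labeled with that bit, and all other labels are empty.

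Let $\xi$ be the vector of parities of the input shares. Let $z$ consist of the first $K-1$ shares of each input and of all fresh bits. Then (i) holds. For fixed $\xi$, the first $K-1$ output shares of a gate are functions of its own fresh bits, and hence so is the last. A wire therefore depends only on the coordinates of $z$ that belong to its gate and to the two wires feeding that gate. This gives (ii) with $D=3K^3$.

For (iii), choose $r$ wires. For each of them, \emph{open} the row, column, decoder or input share to which it belongs. With a row $(a,b)$, also open the two columns or input shares that give $x_a$ and $y_b$. At most $2r=K-1$ columns of any array, and at most $K-1$ shares of any input, are open. So the open input shares are independent fair bits.

Now go through the gates in topological order. Given everything that precedes a gate, its rows are independent and uniform subject to their parities. We reveal three things.
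\begin{enumerate}
\item The entries of the open columns. They are independent fair bits, since some column is not open.
\item The other entries of the open rows. They are uniform subject to parities which are functions of what has been revealed.
\item If the gate has an open decoder, its remaining output shares. Some row is not open, since $K^2>r$. So these shares are uniform subject to the parity of all $K$ shares being the value of the gate.
\end{enumerate}
Each conditional law depends only on what was revealed before and, in the third step, on the value of the gate. That value is $1$ for the accepting gate, and otherwise it is a bit in one of the $r$ labels. The chosen wires are functions of the revealed data, which proves (iii).
\end{proof}

\subsection{What a Competing Model Can See}\label{s:mean}

Suppose that $\Phi$ has at least one state. Then $\Gamma$ accepts at least a fraction $2^{-m}$ of its inputs, and we form $H_0$ with $m$ layers. Each vertex inherits the label of its wire. We may add further vertices, each of which is assigned a function of some visible bits; these bits form its label. The \emph{fiber} of a state $\xi$ is the set of configurations $\iota(\xi,z)$, extended to the added vertices by these functions. The fibers are disjoint and have the same size.

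We will divide the states into $N$ \emph{easy} states and some \emph{hard} states. Let $P_0$ be uniform on the union of the easy fibers, and let $p_0$ be the mass of each of its points. Given a Gibbs distribution $Q$ of order $r$ on the same vertices, on any graph, define for every state
\[
F(\xi)=\text{the average of }\log\big(Q(x)/p_0\big)\text{ over the fiber of }\xi .
\]

\begin{lemma}\label{l:mean}
Let $\tv(P_0,Q)\le\eps$ and $C_r=8\cdot9^{rD}$.
\begin{itemize}
\item[(i)] Up to an additive constant $F=\sum_WF_W$, where $W$ runs over the cliques used by $Q$, and $F_W$ depends only on the visible bits in the labels of the vertices of $W$.
\item[(ii)] At most $C_r\eps N$ easy states have $|F(\xi)|>2$.
\item[(iii)] $\sum_{\xi\ \mathrm{hard}}e^{F(\xi)}\le\eps N$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $F_W(\xi)$ be the average of $\Psi_W$ over the fiber of $\xi$. Then (i) follows from Lemma~\ref{l:mask}(iii).

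Write $f=\log(Q/p_0)$. Where $|f|>1$ we have $|Q-p_0|\ge p_0/2$, so $P_0(|f|>1)\le4\eps$. On a fiber, $f$ is a polynomial in $z$ of degree at most $rD$, by Lemma~\ref{l:mask}(ii). By (F3), if $|F(\xi)|>2$ then $|f|>1$ on at least a fraction $\frac129^{-rD}$ of the fiber. This gives (ii).

By Jensen's inequality, the fiber of $\xi$ has $Q$-mass at least $e^{F(\xi)}/N$. The hard fibers have $P_0$-mass zero, so their total $Q$-mass is at most $\eps$. This gives (iii).
\end{proof}

\section{Hardness of Reconstruction}

\subsection{Finding Any Valid Graph}

\begin{theorem}\label{t:graph}
For every $r\ge2$ there is $\eps_r>0$ such that the following holds for every $\delta\in(0,1)$. Unless $\NP=\RP$, no efficient algorithm, given samples from a model $P\in\I(n,\beta)$, outputs a graph with at most $n^{2-\delta}$ edges that is $(r,\eps_r)$-valid for $P$.
\end{theorem}

\begin{remark}
Taking $r=d+1$, it is NP-hard to find a graph of any fixed maximum degree $d$ on which $P$ approximately factorizes. The exponent $2$ is optimal, since the complete graph is always valid.
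\end{remark}

\begin{proof}
Let $\phi$ be a formula of length $\ell$ with a unique satisfying assignment $w^*$. We may assume that $\ell$ is large. Let $q$ be a prime, polynomial in $\ell$, to be chosen below.

\medskip\noindent\emph{The matching.}
Fix $\alpha\in\F_q$. For an assignment $w$ put
\[
f_w(X)=\alpha X+\sum_h w_hX^{h+1},\qquad
M_w=\{(i,f_w(i)):\ i\text{ is the least preimage of }f_w(i)\},
\]
where $\F_q$ is ordered as $0,\dots,q-1$. The degree of $f_w$ is at most $\ell+1$, and $M_w$ is a matching between two copies of $\F_q$. Write $M=M_{w^*}$.

Two distinct points have the same image under $f_{w^*}$ for exactly one $\alpha$. So for some $\alpha$ there are at most $2q-1$ ordered pairs, including the diagonal, with equal images. For this $\alpha$ the Cauchy--Schwarz inequality gives $|M|\ge q^2/(2q-1)>q/2$. The reduction tries every $\alpha$, and we analyze one with $|M|>q/2$.

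\medskip\noindent\emph{The circuit.}
The input of $\Phi$ is $(\tau,i,j,w)$, with $\tau\in\{0,1\}^4$, $i,j\in\F_q$ and $w$ an assignment. It accepts the following inputs and no others.
\begin{itemize}
\item The easy states: $\tau\ne1111$ and $w=0$. For these put $j'=j$.
\item The hard states: $\tau=1111$, $w$ satisfies $\phi$, and $(i,f_w(i))\in M_w$. For these put $j'=f_w(i)$.
\end{itemize}
There are $4q$ visible bits, four families $a,b,c,d$ indexed by $\F_q$. In a state, $(a_i,b_i,c_{j'},d_{j'})=\tau$ and all other visible bits are zero. There are $N=15q^2$ easy states. There are $q$ hard states for each pair in $M$, since $j$ is free.

The circuit $\Phi$ is built without knowing $w^*$. It has $O(\ell+\log q)$ inputs, and size $q$ times a fixed polynomial in $\ell$ and $\log q$.

\medskip\noindent\emph{The model.}
Apply Lemma~\ref{l:mask} and form $H_0$. We use the name of a visible bit also for its port. Add vertices $s_i$ and $t_j$, assigned the functions $a_ib_i$ and $c_jd_j$. Let $P$ be the Ising model with
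\begin{equation}\label{e:model}
H=\lambda\Big[H_0+\sum_i\pi(a_i,b_i,s_i)+\sum_j\pi(c_j,d_j,t_j)+\sum_{(i,j)\in M}s_it_j\Big].
\end{equation}
Ports had degree one and $M$ is a matching, so $P\in\I(n,\beta)$. Here $q\le n\le q\ell^{c_0}$ for an absolute constant $c_0$, once $\ell$ is large. Take $q$ between $\ell^{c_1}$ and $2\ell^{c_1}$, where $c_1=\lceil(2c_0+2)/\delta\rceil$. Then
\begin{equation}\label{e:size}
(\ell+1)\,n^{2-\delta}<q^2/16 .
\end{equation}

The zeros of $H$ are exactly the points of the easy fibers. We check \eqref{e:close}. Let $Z_0$ be the number of zeros of $H_0$, of which a fraction at least $15/16$ come from easy states. By Lemma~\ref{l:compile}, the configurations with $H_0>0$ have total weight at most $(1+e^{-\lambda})^{2q}24ne^{-\lambda}Z_0$. Those with $H_0=0$ and a wrong value of some $s_i$ or $t_j$ have weight at most $((1+e^{-\lambda})^{2q}-1)Z_0$. The hard fibers have weight at most $e^{-\lambda}Z_0$, because of the last sum in \eqref{e:model}. This proves \eqref{e:close}.

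To sample $P_0$ we choose an easy state and a string $z$ uniformly and evaluate $\Gamma$. This does not require $w^*$.

\medskip\noindent\emph{Every valid graph reveals the matching.}
Let $L_i$ be the set of vertices whose label contains $a_i$ or $b_i$, and $R_j$ the set of those whose label contains $c_j$ or $d_j$. These sets are disjoint. Say that a graph \emph{covers} $(i,j)$ if it has an edge between $L_i$ and $R_j$. Choose $\eps_r$ so that $\eps=2\eps_r$ satisfies
\[
15C_r\eps\le\tfrac1{16},\qquad15e^6\eps\le\tfrac18 .
\]
We claim that every $(r,\eps_r)$-valid graph $\G$ covers more than $q/4$ pairs of $M$.

Let $Q$ be a Gibbs distribution that shows $\G$ to be valid, so that $\tv(P_0,Q)\le\eps$. By Lemma~\ref{l:mean}(i), $F$ depends only on the visible bits. Write $F(\tau,i,j)$ for its value when $(a_i,b_i,c_j,d_j)=\tau$ and the other visible bits are zero. This is defined if $\tau\ne1111$ or $(i,j)\in M$.

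By Lemma~\ref{l:mean}(ii), at most $q^2/16$ easy states have $|F|>2$. The value $F(0000,i,j)$ is shared by $q^2$ easy states, so it lies in $[-2,2]$. The value $F(1100,i,j)$ depends only on $i$, the value $F(0011,i,j)$ depends only on $j$, and each is shared by $q$ easy states. Since $M$ is a matching, both lie in $[-2,2]$ for all but $q/16$ pairs $(i,j)\in M$. Call the pairs of $M$ for which they do \emph{good}.

Suppose that a good pair $(i,j)$ is not covered. Then no clique of $\G$ meets both $L_i$ and $R_j$. So each $F_W$ ignores $(a_i,b_i)$ or ignores $(c_j,d_j)$, and
\[
F(1111,i,j)=F(1100,i,j)+F(0011,i,j)-F(0000,i,j)\ge-6 .
\]
The $q$ hard states of this pair contribute at least $qe^{-6}$ to the sum in Lemma~\ref{l:mean}(iii). Hence at most $15e^6\eps q\le q/8$ good pairs are not covered. More than $q/2-q/16-q/8>q/4$ pairs of $M$ are covered, as claimed.

\medskip\noindent\emph{The reduction.}
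Run the algorithm on samples from $P_0$. With probability at least $2/3-o(1)$ it returns a valid graph with at most $n^{2-\delta}$ edges. This graph covers at most $n^{2-\delta}$ points of $\F_q^2$, and more than $q/4$ of them lie on the graph of $f_{w^*}$. By \eqref{e:size} and (F2), we can compute a list of polynomials that contains $f_{w^*}$. We read off the coefficients of each and test them in $\phi$. This finds $w^*$, so $\NP=\RP$ by (F1).
\end{proof}

\subsection{Identifiable Models}

Call a pairwise model $P$ on a graph $G$ \emph{identifiable} if every graph that is $(2,n^{-3})$-valid for $P$ contains $G$. Then $G$ is the unique minimal graph of $P$, in a robust sense.

\begin{theorem}\label{t:exact}
Consider the identifiable pairwise models with four states, maximum degree three and strength at most $\beta$. The graph of such a model can be recovered with probability $1-o(1)$ from $O(n^7\log n)$ samples. Unless $\NP=\RP$, no efficient algorithm recovers it.
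\end{theorem}

\begin{proof}
By Proposition~\ref{p:upper} we can find $Q$ within $n^{-3}/2$ of the model. Output a graph with the fewest edges among those that are $(2,n^{-3}/2)$-valid for $Q$. The generating graph is one of them and all of them contain it, so the output is correct.

For hardness, take the model $P$ of \eqref{e:model} with $r=2$ and $\delta=1/2$. Its graph $G$ consists of a known graph $G_0$ and the edges $s_it_j$ with $(i,j)\in M$.

We first show that every Ising model $Q$ with $\tv(P,Q)\le2n^{-3}$ uses all of these edges $s_it_j$. By \eqref{e:close}, Lemma~\ref{l:mean} applies with $\eps=O(n^{-3})$, and $\eps N=o(1)$. So $|F|\le2$ on all easy states. Suppose that $Q$ lacks the edge $s_it_j$, where $(i,j)\in M$. The set $\{s_i,t_j\}$ is the only set of at most two vertices whose labels contain all of $a_i,b_i,c_j,d_j$. So each $F_W$ ignores one of these four bits, and
\[
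\sum_{\tau\in\{0,1\}^4}(-1)^{\tau_1+\tau_2+\tau_3+\tau_4}F(\tau,i,j)=0 .
\]
Thus $F(1111,i,j)\ge-30$, which contradicts Lemma~\ref{l:mean}(iii).

To make the edges of $G_0$ necessary as well, give each vertex a second bit. Let $\mu$ be the Ising model on $G_0$ with all $J_{uv}=1$ and all $h_v=0$. Then $P'=P\otimes\mu$ is a pairwise model on $G$ with four states and strength at most $\beta$. Let $Q'$ be a pairwise model on a graph $\G$ with $\tv(P',Q')<n^{-3}$. For any two positive joint laws of a pair $(X,Y)$,
\begin{equation}\label{e:cond}
\E_{y\sim P_1}\,\tv\big(P_1(\cdot\mid y),P_2(\cdot\mid y)\big)\le2\,\tv(P_1,P_2).
\end{equation}
So conditioning $Q'$ on some value of the second bits gives an Ising model on $\G$ within $2n^{-3}$ of $P$. Hence $\G$ contains the matching edges.

In the same way, conditioning on some value of the first bits gives an Ising model on $\G$ within $2n^{-3}$ of $\mu$. Suppose that $\G$ lacks an edge $uv$ of $G_0$. Under this Ising model, the bits at $u$ and $v$ are independent given all the others. Under $\mu$, their conditional law is one of nine fixed laws, none of which is a product. This contradicts \eqref{e:cond} for large $n$. So $P'$ is identifiable.

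Finally, $\mu$ can be sampled to exponentially small error in polynomial time. Each neighbor changes the conditional probability of a spin by at most $1/4$, so the Glauber dynamics contracts under path coupling. We can therefore run an efficient algorithm on samples from $P_0\otimes\mu$. If it returns $G$, we obtain $M$, and then $w^*$ by interpolation. By (F1), $\NP=\RP$.
\end{proof}

\section{Models with a Known Graph}\label{s:known}

The hardness above might be blamed on the search for a sparse graph. We now give the graph to the algorithm and drop the requirement that its output be sparse.

\subsection{Learning an Ising Model}

\begin{theorem}\label{t:proper}
There is an absolute constant $\eps_0>0$ such that, unless $\NP=\RP$, no efficient algorithm, given the graph of a model $P\in\I(n,\beta)$ and samples from it, outputs the rational parameters of an Ising model $Q$, on any graph, with $\tv(P,Q)<\eps_0$. This holds even if the algorithm is given two parameter vectors, one of which is that of $P$.
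\end{theorem}

\begin{proof}
Let $\phi$ have a unique satisfying assignment $w^*$. We show how to find one bit $w_h^*$. The input of $\Phi$ is $(\tau,w)$, and its visible bits are the four bits $\tau=(a,b,c,d)$. The easy states have $w=0$ and $ab=cd$, so $N=10$. The hard state is the input in which $w$ satisfies $\phi$, and $\tau=1100$ if $w_h=1$, while $\tau=0011$ if $w_h=0$. All other inputs are rejected.

Apply Lemma~\ref{l:mask} with $r=2$. Let $P$ be the Ising model with
\[
H=\lambda\big[2H_0+\sigma(ab-cd)\big],\qquad\sigma=2w_h^*-1,
\]
where $a,b,c,d$ denote the ports. It lies in $\I(n,\beta)$, and only the sign $\sigma$ is unknown. We have $H=0$ on the easy fibers, $H=\lambda$ on the hard fiber, and $H\ge\lambda H_0$ elsewhere. So \eqref{e:close} follows from Lemma~\ref{l:compile}.

Choose $\eps_0$ so that $\eps=2\eps_0$ satisfies $10C_2\eps<1$ and $10\eps<e^{-16}$. Run the algorithm on samples from $P_0$, and suppose that its output $Q$ is within $\eps_0$ of $P$. By Lemma~\ref{l:mean}, $|F|\le2$ on every easy state and $F<-16$ on the hard state.

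Each $F_W$ depends on at most two visible bits, and every assignment to two of the bits occurs in some easy state. So $F$ extends to a polynomial of degree at most two in $\tau\in\{0,1\}^4$. We can compute this polynomial, up to its additive constant, from the parameters of $Q$. Indeed each value of $F_W$ is an average of $\Psi_W$ over at most $2D$ bits of $z$ in an easy state.

Every polynomial of degree at most two on $\{0,1\}^4$ satisfies
\[
F(1111)=\sum_{|\tau|=2}F(\tau)-2\sum_{|\tau|=1}F(\tau)+3F(0000),
\]
where $|\tau|$ is the number of ones. All points in this identity are easy, except for $1100$ and $0011$. Hence
\[
F(1100)+F(0011)\ge-2(1+4+8+3)=-32 .
\]
One of these two values belongs to the hard state and is less than $-16$, so it is the smaller of the two. Comparing them reveals $w_h^*$ with probability at least $2/3-o(1)$. Repeating and taking majorities, for every $h$, gives $w^*$. By (F1), $\NP=\RP$.
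\end{proof}

\subsection{Learning an Arbitrary Energy Function}

The models in the last proof can be approximated without knowing $\sigma$, by using the quartic penalty $(ab-cd)^2$. It is natural to ask whether a rich enough class of outputs always makes the problem easy. An \emph{energy function} is a circuit $\mathcal E$ that maps $\{0,1\}^n$ to the rational numbers together with $+\infty$, and is not identically $+\infty$. It defines the distribution $Q_{\mathcal E}\propto e^{-\mathcal E}$.

We use the Decision Linear assumption of Boneh, Boyen and Shacham \cite{BBS}. For a security parameter $\kappa$, one generates in polynomial time a prime $p\ge2^\kappa$, groups $\mathbb G$ and $\mathbb G_T$ of order $p$, a generator $g$ of $\mathbb G$, and a non-degenerate bilinear map $\mathbb G\times\mathbb G\to\mathbb G_T$. Group elements have unique encodings of a fixed length. Membership in $\mathbb G$, the group operations and the bilinear map are computable in deterministic polynomial time. The usual candidates come from supersingular elliptic curves. For a matrix $A$ over $\F_p$, let $[A]$ be the matrix with entries $g^{A_{ij}}$. Let
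\[
U=\begin{pmatrix}\alpha_1&0\\0&\alpha_2\\1&1\end{pmatrix}
\]
with $\alpha_1,\alpha_2$ uniform and nonzero, and let $L\subset\F_p^3$ be its column space. The assumption is that such groups can be generated so that no randomized polynomial time algorithm, given the groups, $[U]$ and $[u]$, distinguishes a uniform $u\in L$ from a uniform $u\in\F_p^3$ with non-negligible advantage.

\begin{theorem}\label{t:energy}
Under the Decision Linear assumption, for every fixed $\eta\in(0,1)$, no efficient algorithm, given the graph of a model $P\in\I(n,\beta)$ and samples from it, outputs an energy function $\mathcal E$ with $\tv(P,Q_{\mathcal E})\le1-\eta$. This holds even if the algorithm is given all the couplings $J_{uv}$.
\end{theorem}

The proof uses a set that is easy to recognize and easy to sample, but whose size is hidden. For $u\in\F_p^3$, let $S(u)$ be the set of pairs $([v],[\Pi])$, with $v\in\F_p^3$ and $\Pi\in\F_p^{2\times3}$, such that
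\begin{equation}\label{e:gos}
v(v-u)^{\top}+(v-u)v^{\top}=U\Pi+(U\Pi)^{\top}.
\end{equation}

\begin{lemma}\label{l:gos}
The size of $S(u)$ is $p^3$ if $u\in L$, and $2p^3$ otherwise. Given $[U]$ and $[u]$, one can test membership in $S(u)$ and sample uniformly from $S(u)$ in polynomial time.
\end{lemma}

\begin{proof}
Every entry of \eqref{e:gos} is a sum of products of two exponents, so the equation can be checked with the bilinear map.

Let $\rho\ne0$ satisfy $\rho^\top U=0$, so that $L=\rho^\perp$. Multiplying \eqref{e:gos} by $\rho$ on both sides gives $2(\rho^\top v)(\rho^\top(v-u))=0$. Hence $v\in L\cup(u+L)$. Conversely, if $v=Uy$ then $\Pi=y(v-u)^\top$ is a solution, and if $v=u+Uy$ then $\Pi=yv^\top$ is a solution.

For fixed $v$, two solutions differ by a matrix $\Pi_0$ such that $U\Pi_0$ is antisymmetric. Then $\rho^\top U\Pi_0=0$ gives $U\Pi_0\rho=0$, and so $\Pi_0\rho=0$, because $U$ has rank two. Thus $\Pi_0=\Omega U^\top$ for a $2\times2$ matrix $\Omega$. The matrix $U\Omega U^\top$ is antisymmetric exactly when $\Omega$ is. So there are exactly $p$ solutions for each $v\in L\cup(u+L)$, which gives the size of $S(u)$.

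To sample, choose a bit $b$, a vector $y\in\F_p^2$ and an antisymmetric $\Omega$ uniformly, and put
\[
v=Uy+bu,\qquad\Pi=y\big(v-(1-b)u\big)^\top+\Omega U^\top .
\]
Then $v$ is uniform on $L\cup(u+L)$. Given $b$ and $y$, the matrix $\Pi$ is uniform among the $p$ solutions. Both $v$ and $\Pi$ are linear in $U$ and $u$ with known coefficients, so $[v]$ and $[\Pi]$ can be computed from $[U]$ and $[u]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:energy}]
We turn an algorithm into a distinguisher. Given $[U]$ and $[u]$, choose $\theta\in\{0,1\}^\kappa$ and $y_1,\dots,y_\kappa\in\F_p^2$ uniformly, and compute $[u_i]$, where
\[
u_i=Uy_i+\theta_iu .
\]
Let $\Gamma$ be a circuit with input $(s,Y_1,\dots,Y_\kappa)$, where $s\in\{0,1\}^\kappa$, that accepts when $Y_i\in S(s_iu_i)$ for all $i$. It is built from the groups, $[U]$ and the $[u_i]$ alone. Form $H_0$ with $m$ equal to the number of input bits of $\Gamma$. No masking is needed. Then $n$ is at least $\kappa$ and polynomial in $\kappa$.

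Let $P_0$ be the law of $\iota(s,Y)$ when $s$ is uniform and each $Y_i$ is uniform on $S(s_iu_i)$, independently. We can sample $P_0$ by Lemma~\ref{l:gos}. Run the algorithm on the graph and couplings of $\lambda H_0$ and on samples from $P_0$, and let $\mathcal E$ be its output. Draw two more samples $x,x'$ from $P_0$. Put $T(x)=\sum_i\theta_is_i$, where $s_i$ is read at its port. The distinguisher accepts if $\mathcal E(x)$ and $\mathcal E(x')$ are finite and
\begin{equation}\label{e:test}
\big|\mathcal E(x)-\mathcal E(x')-(\log2)\,(T(x)-T(x'))\big|\le2\log(8/\eta).
\end{equation}

\medskip\noindent\emph{The case $u\notin L$.}
Now $|S(s_iu_i)|=2^{\theta_is_i}p^3$, so $P_0$ is proportional to $2^{-T}$ on the zeros of $H_0$. Let $P$ be the Ising model with
\[
H=\lambda H_0+(\log2)\,T .
\]
It lies in $\I(n,\beta)$ and has the couplings that we gave to the algorithm. It satisfies \eqref{e:close} by Lemma~\ref{l:compile}. So with probability at least $2/3-o(1)$, the distribution $Q=Q_{\mathcal E}$ satisfies $\sum_x\min(P_0(x),Q(x))\ge\eta/2$.

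The points with $Q<(\eta/8)P_0$ contribute at most $\eta/8$ to this sum, and so do the points with $Q>(8/\eta)P_0$. Hence the set on which $|\log(Q/P_0)|\le\log(8/\eta)$ has $P_0$-mass at least $\eta/4$. If $x$ and $x'$ both lie in this set, then \eqref{e:test} holds, because the normalizing constants cancel. The distinguisher accepts with probability at least $(2/3-o(1))\eta^2/16$.

\medskip\noindent\emph{The case $u\in L$.}
Now the $u_i$ are uniform on $L$ whatever $\theta$ is. So $\theta$ is independent of $(\mathcal E,x,x')$. With probability $1-o(1)$, the vectors $s$ and $s'$ in the two samples differ in at least $\kappa/4$ places. Conditionally on such $(\mathcal E,x,x')$, the difference $T(x)-T(x')$ is a shifted sum of at least $\kappa/4$ fair bits, and takes each value with probability $O(\kappa^{-1/2})$. Only a bounded number of values satisfy \eqref{e:test}. The distinguisher accepts with probability $o(1)$.

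\medskip
A uniform $u\in\F_p^3$ lies in $L$ with probability $1/p$. So the distinguisher has a constant advantage, which contradicts the assumption.
\end{proof}

\begin{remark}
The sampler for $P_0$ uses only the groups, $[U]$ and the $[u_i]$, so the algorithm may also be given its code. Thus it is hard to turn a program that generates samples into an energy function, even when the generated distribution is within $O(ne^{-\beta/8})$ of an Ising model on a known graph of degree three.
\end{remark}

\begin{remark}
All four reductions have polynomial overhead. Suppose that the problem we reduce from needs time exponential in a positive power of its input length. The same proofs then show that, for some $\gamma>0$ and all $\beta\le n^\gamma$ in our range, no algorithm performs the task in time $e^{\beta/16}$.
\end{remark}

\begin{remark}
The constants $\eps_r$ and $\eps_0$ are very small, and we have not tried to improve them. We do not know whether Theorem~\ref{t:exact} holds with two states, or whether Theorem~\ref{t:energy} follows from $\NP\ne\RP$ alone.
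\end{remark}

\begin{thebibliography}{99}

\bibitem{AKN} P. Abbeel, D. Koller and A. Y. Ng. Learning factor graphs in polynomial time and sample complexity. \emph{J. Mach. Learn. Res.} 7, 2006.

\bibitem{BBCSV} I. Bez\'akov\'a, A. Blanca, Z. Chen, D. \v Stefankovi\v c and E. Vigoda. Lower bounds for testing graphical models: colorings and antiferromagnetic Ising models. \emph{J. Mach. Learn. Res.} 21, 2020.

\bibitem{BMV} A. Bogdanov, E. Mossel and S. Vadhan. The complexity of distinguishing Markov random fields. \emph{RANDOM}, 2008.

\bibitem{BBS} D. Boneh, X. Boyen and H. Shacham. Short group signatures. \emph{CRYPTO}, 2004.

\bibitem{Bresler} G. Bresler. Efficiently learning Ising models on arbitrary graphs. \emph{STOC}, 2015.

\bibitem{BGS} G. Bresler, D. Gamarnik and D. Shah. Hardness of parameter estimation in graphical models. \emph{NIPS}, 2014.

\bibitem{BMS} G. Bresler, E. Mossel and A. Sly. Reconstruction of Markov random fields from samples: some observations and algorithms. \emph{RANDOM}, 2008. arXiv:0712.1402.

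\bibitem{Chickering} D. M. Chickering. Learning Bayesian networks is NP-complete. In \emph{Learning from Data: Artificial Intelligence and Statistics V}, Springer, 1996.

\bibitem{DMR} L. Devroye, A. Mehrabian and T. Reddad. The minimax learning rates of normal and Ising undirected graphical models. \emph{Electron. J. Stat.} 14, 2020.

\bibitem{GOS} J. Groth, R. Ostrovsky and A. Sahai. New techniques for noninteractive zero-knowledge. \emph{J. ACM} 59, 2012.

\bibitem{GS} V. Guruswami and M. Sudan. Improved decoding of Reed--Solomon and algebraic-geometry codes. \emph{IEEE Trans. Inform. Theory} 45, 1999.

\bibitem{HKM} L. Hamilton, F. Koehler and A. Moitra. Information theoretic properties of Markov random fields, and their algorithmic applications. \emph{NIPS}, 2017.

\bibitem{ISW} Y. Ishai, A. Sahai and D. Wagner. Private circuits: securing hardware against probing attacks. \emph{CRYPTO}, 2003.

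\bibitem{Kearns} M. Kearns, Y. Mansour, D. Ron, R. Rubinfeld, R. Schapire and L. Sellie. On the learnability of discrete distributions. \emph{STOC}, 1994.

\bibitem{KM} A. Klivans and R. Meka. Learning graphical models using multiplicative weights. \emph{FOCS}, 2017.

\bibitem{Montanari} A. Montanari. Computational implications of reducing data to sufficient statistics. \emph{Electron. J. Stat.} 9, 2015.

\bibitem{OD} R. O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.

\bibitem{RV} A. Risteski and T.-D. Vuong. A computational phase transition for learning-to-sample from Ising models. arXiv:2605.24752, 2026.

\bibitem{Rosenberg} I. G. Rosenberg. Reduction of bivalent maximization to the quadratic case. \emph{Cahiers Centre \'Etudes Rech. Op\'er.} 17, 1975.

\bibitem{SW} N. P. Santhanam and M. J. Wainwright. Information-theoretic limits of selecting binary graphical models in high dimensions. \emph{IEEE Trans. Inform. Theory} 58, 2012.

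\bibitem{Stockmeyer} L. Stockmeyer. On approximation algorithms for \#P. \emph{SIAM J. Comput.} 14, 1985.

\bibitem{VV} L. G. Valiant and V. V. Vazirani. NP is as easy as detecting unique solutions. \emph{Theoret. Comput. Sci.} 47, 1986.

\bibitem{VMLC} M. Vuffray, S. Misra, A. Lokhov and M. Chertkov. Interaction screening: efficient and sample-optimal learning of Ising models. \emph{NIPS}, 2016.

\bibitem{Zachos} S. Zachos. Probabilistic quantifiers and games. \emph{J. Comput. System Sci.} 36, 1988.

\end{thebibliography}

\end{document}
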